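\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\title{An elementary proof of the quantum query bounds\\ for multivariate Monte Carlo estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Cornelissen and Jerbi determined, up to polylogarithmic factors, how many quantum queries it takes to estimate the vector-valued expected reward of a Markov reward process. We give a short, self-contained proof of their upper and lower bounds, for all their value functions, access models, norms and rotations. The algorithm is assembled from Grover iterations and Taylor series, and its error analysis involves only scalars. All lower bounds follow from a single lemma, which measures how fast the states of an algorithm on neighboring inputs drift apart. The only results we quote are the amplitude amplification formula and the inequalities of Hoeffding and Khintchine.
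\end{abstract}

\section{Introduction}

A quantum computer can estimate the mean of a bounded random variable with quadratically fewer samples than a classical one. For a random vector in $\R^d$, this gain in precision usually has a price in the dimension. Cornelissen and Jerbi \cite{CJ21} determined that price for Markov reward processes, where one oracle performs a step of a random walk and another encodes reward vectors in phases or amplitudes. Their result is shown in Table~\ref{tab:main}.

Its proof draws on a large set of tools. The algorithms chain together oracle conversions from \cite{GAW19} and quantum singular value transformation \cite{GSLW19}. The lower bounds combine an information-theoretic query bound, Talagrand's concentration inequality, the tightness of the adversary bound for relations, and a composition theorem for that bound. We show that none of these tools is needed.

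\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{r|c|c}
Oracle & Exact-depth & Cumulative-depth and path-independent\\\hline
Rewards, phase & $d$ & $T^*d$\\
Rewards, probability & $d^{1-1/(2q)}$ & $T^*d^{1-1/(2q)}$\\
Rewards, distribution or lattice & $d^{1-1/q}$ & $T^*d^{1-1/q}$\\\hline
Transitions & $Td^{\max\{0,1/2-1/q\}}$ & $(T^*)^2d^{\max\{0,1/2-1/q\}}$
\end{tabular}
\caption{For small $\varepsilon$, each query complexity is $R_{\max}d^{1/p}/\varepsilon$ times the entry shown, up to polylogarithmic factors. Rewards have $\ell_q$-norm at most $R_{\max}$, the error is $\varepsilon$ in $\ell_p$-norm, $T$ is the depth and $T^*$ is the effective depth.}
\label{tab:main}
\end{table}

\paragraph{Main contributions}
Theorems~\ref{thm:upper} and~\ref{thm:lower} prove Table~\ref{tab:main}, that is, Theorems 4.10 and 5.9 of \cite{CJ21} as summarized in Table~1 there. We make explicit two conditions on which the original proofs also rely: a range of $\varepsilon$ for the reward lower bounds, and a trimming of the grid for certain rotated lattice oracles. Section~\ref{sec:lowerresults} shows that the result is false if either condition is dropped.

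\paragraph{Quantum algorithms}
As in \cite{CJ21}, we prepare a superposition of grid points $\mathbf{x}$ with phases proportional to $\mathbf{x}^TV$, where $V$ is the value to be estimated. The essential step is to multiply a small amplitude by a large factor. Grover iterations do this up to a known distortion, and the distortion is undone by a power series whose coefficients have bounded absolute sum. This observation replaces singular value transformation. Moreover, every circuit we build has an amplitude that is an exact function of earlier amplitudes. There are therefore no operator-norm errors to propagate, and the badly behaved grid points contribute one term to an expectation.

\paragraph{Lower bounds}
The hard instances hide a sign vector $\mathbf{b}$. The proof in \cite{CJ21} asks the algorithm to recover $\mathbf{b}$ approximately in a rotated $\ell_1$-norm, and must then analyze and compose this relation. We ask only for a real vector that is correlated with $\mathbf{b}$. Such a vector can be read off from the signs of the output, and one application of Cauchy--Schwarz bounds its correlation by the progress measure of the basic adversary method. The resulting lemma applies directly to all five oracles.

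\paragraph{Related work}
Reading a vector from linear phases is due to Jordan \cite{Jor05}, and was developed in \cite{GAW19,vA21}. The later works closest to ours are \cite{CHJ22}, on mean estimation with binary and phase oracles, and \cite{vACGN23}, which uses block-encodings. Our algorithm shares their outline of amplifying and then exponentiating. Both quote linear amplitude amplification \cite{LC17,GSLW19} as a black box, and both obtain lower bounds by reduction from recovering a bit string. Tang \cite{Tan25} gives an estimator based on a generalized Grover operator, but it needs binary access to the random vector, which the present models do not provide.

Several of our ingredients are borrowed. Lemma~\ref{lem:rules} is the scalar case of linear combinations of unitaries \cite{CW12}, Lemma~\ref{lem:exp} is the method of \cite{BCCKS15}, and the arcsine series was used to take logarithms of unitaries in \cite{vAGGW20}. The readout is a variant of Kitaev's phase estimation \cite{Kit95}. The progress measure is that of Ambainis \cite{Amb02}, applied coordinatewise in the manner of Assouad \cite{Ass83}. The hard instances are adapted from \cite{CJ21}, with a pairing of coordinates familiar from distribution testing \cite{Pan08}. The simplification comes mainly from the proofs of Lemmas~\ref{lem:amp} and~\ref{lem:corr}, for which we know no earlier reference.

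\paragraph{Organization}
Section~\ref{sec:prelim} lists the facts we quote, and Section~\ref{sec:problem} defines the problem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:discussion} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\mathbf{e}_j$ for the standard basis vectors. Hadamard matrices are normalized to be orthogonal, and $\sgn(0)=1$. All constants hidden in $\bO$ and $\Omega$ are absolute. A \emph{use} of a circuit, or a \emph{call} to an oracle, may be inverted and controlled.

\begin{fact}[Amplitude amplification \cite{BHMT02}]\label{fact:grover}
Let $A$ be a circuit and $\Pi$ a known projector, and write $\norm{\Pi A\ket0}=\sin\vartheta$ with $\vartheta\in[0,\pi/2]$. For odd $m$, performing $(m-1)/2$ Grover iterations after $A$ gives a circuit $A_m$ that uses $A$ exactly $m$ times and satisfies
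\[\Pi A_m\ket0=\frac{\sin m\vartheta}{\sin\vartheta}\,\Pi A\ket0.\]
For $\vartheta=0$ the ratio is read as $m$.
\end{fact}

\begin{fact}[Hoeffding's inequality \cite{Hoe63}]\label{fact:hoeffding}
If $X$ is a sum of independent random variables with values in intervals of lengths $l_1,l_2,\dots$, then $\Pr[|X-\E X|>t]\le2\exp(-2t^2/\sum_jl_j^2)$ for $t>0$.
\end{fact}

\begin{fact}[Khintchine's inequality \cite{Sza76}]\label{fact:khintchine}
If $\mathbf{b}$ is uniform in $\{\pm1\}^m$, then $\E|\mathbf{y}^T\mathbf{b}|\ge\norm{\mathbf{y}}_2/\sqrt2$ for all $\mathbf{y}\in\R^m$.
\end{fact}

\section{Multivariate Monte Carlo estimation}\label{sec:problem}

We recall the setting of \cite{CJ21}. From now on $R_{\max}=1$. The general case follows by replacing $\varepsilon$ with $\varepsilon/R_{\max}$.

\subsection{Walks and reward functions}

A Markov chain with transition matrix $P$ on a finite set $S$ starts in a known state $s_0$. Let $\tau_t=(s_0,\dots,s_t)$ be its path up to time $t$. Rewards are vectors in $\R^d$ of $\ell_q$-norm at most $1$, where $q\in[1,\infty]$. The value $V\in\R^d$ is defined in one of three ways.
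\begin{enumerate}
\item \emph{Exact-depth:} $V=\E R(\tau_T)$, where $T\in\N$.
\item \emph{Cumulative-depth:} $V=\sum_{t=0}^T\gamma^t\,\E R^{(t)}(\tau_t)$, where $T\in\N\cup\{\infty\}$ and $\gamma\in[0,1]$ are such that $T^*=\min\{T,1/(1-\gamma)\}$ is finite.
\item \emph{Path-independent:} as in the previous case, with $R^{(t)}(\tau_t)=R_S(s_t)$.
\end{enumerate}
Given $p\in[1,\infty]$, $\varepsilon>0$ and an orthogonal matrix $O$, the task is to output $\mathbf{v}$ such that $\norm{\mathbf{v}-OV}_p\le\varepsilon$ with probability at least $2/3$.

To treat the cases together, put $(W,L)=(1,T)$ in the first and $(W,L)=(T^*,T^*)$ in the other two. Also put
\[\sigma=d^{\max\{0,1/2-1/q\}},\qquad B=d^{1-1/q}.\]
By H\"older's inequality, every reward has $\ell_2$-norm at most $\sigma$ and $\ell_1$-norm at most $B$.

\subsection{Access models}

The chain is accessed through $D_P:\ket s\ket0\mapsto\ket s\sum_{s'}\sqrt{P(s,s')}\ket{s'}$. A reward function is accessed through one of the oracles below. Each is controlled by a register holding the argument $\tau$, and we abbreviate $\mathbf{r}=R(\tau)$. The last column defines a parameter $\xi$.
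\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{r|l|c}
Oracle & Action & $\xi$\\\hline
Phase & $\ket j\mapsto e^{ir_j/2}\ket j$ & $d$\\
Probability & $\ket j\ket0\mapsto\ket j(\sqrt{r_j}\ket1+\sqrt{1-r_j}\ket0)$ & $d^{1-1/(2q)}$\\
Distribution & $\ket0\mapsto\sum_{j=1}^d\sqrt{r_j/B}\ket j+\sqrt{1-\norm{\mathbf{r}}_1/B}\ket0$ & $B$\\
Lattice & $\ket{\mathbf{x}}\mapsto e^{i\mathbf{x}^T\mathbf{r}/(2r_G)}\ket{\mathbf{x}}$ for $\mathbf{x}\in G$ & $\max\{B,r_G\}$
\end{tabular}
\end{center}
Probability and distribution oracles require nonnegative rewards. For the lattice oracle, $G$ is a known nonempty subset of the rotated grid
\[G_O=\left\{O^T\mathbf{y}:\ y_j=(l_j+\tfrac12)2^{-n}-\tfrac12,\quad l_1,\dots,l_d\in\{0,\dots,2^n-1\}\right\},\]
and $r_G=\max_{\mathbf{x}\in G}\norm{\mathbf{x}}_{q'}$, where $1/q+1/q'=1$. Our proofs work for every resolution $n\ge1$. Grid points satisfy $\norm{\mathbf{x}}_2\le\sqrt d/2$ and hence $\norm{\mathbf{x}}_1\le d/2$. Thus $\sigma\le B\le\xi\le d$ in all four models.

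As usual, an algorithm must work for every unitary extension of a partially specified oracle. In the cumulative-depth case each $R^{(t)}$ has its own oracle, and we count the calls to all of them together.

\section{Quantum algorithms}\label{sec:upper}

We first develop some arithmetic for amplitudes. We then use it to encode $\mathbf{x}^TR(\tau)$ in an amplitude and $\mathbf{x}^TV$ in a phase, from which we read off $OV$. Throughout this section $0<\varepsilon<1$ and
\[N=2dW/\varepsilon,\qquad k=\lceil C\log_2N\rceil,\qquad\delta=2^{-k},\qquad M_0=2d^{1/p}/\varepsilon,\]
where $C$ is a large absolute constant. The notation $\tO$ hides a factor $k^{\bO(1)}$. No hidden constant depends on $C$, so a quantity of the form $(kN)^{\bO(1)}\sqrt\delta$ can be made as small as we like by the choice of $C$.

\subsection{Arithmetic with amplitudes}

Our circuits have the form $\sum_z\ket z\bra z\otimes U_z$, where $z$ is a \emph{label} and $U_z$ acts on a workspace. Oracles act on the workspace only, into which labels are copied when needed. We call $\alpha(z)=\bra0U_z\ket0$ the \emph{amplitude} of the circuit, and a use of $\alpha$ means a use of that circuit. Every known function of modulus at most $1$ is an amplitude that needs no queries.

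The \emph{weight} of a power series $f(u)=\sum_lc_lu^l$ is $\sum_l|c_l|$, and $f_k$ is its truncation to degree $k$. Weight is subadditive and submultiplicative. The arcsine has nonnegative coefficients, so its weight is $\arcsin1=\pi/2$.

\begin{lemma}[Rules for amplitudes]\label{lem:rules}\leavevmode
\begin{enumerate}
\item Conjugates and products of amplitudes are amplitudes, with one use of each factor.
\item Suppose that measuring a register of $A_z\ket0$ gives a random outcome $\omega$, and that $\beta(z,\omega)$ is an amplitude. Then $\E_\omega\beta(z,\omega)$ is an amplitude, with two uses of $A$ and one of $\beta$.
\item A combination $\sum_lc_l\alpha_l$ of amplitudes with $\sum_l|c_l|\le1$ is an amplitude, with one use of each $\alpha_l$.
\item If $\alpha$ is an amplitude and $f$ has weight at most $1$, then $f_k(\alpha)$ is an amplitude, with at most $k^2$ uses of $\alpha$. It is within $\delta$ of $f(\alpha)$ wherever $|\alpha|\le1/2$.
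\end{enumerate}
\end{lemma}

\begin{proof}
For (1), invert the circuit, or run the circuits on separate workspaces. For (2), run $A$, then the circuit for $\beta$ on a fresh workspace, and then $A^\dagger$. For (3), apply (2) to the experiment that selects $(c_l/|c_l|)\alpha_l$ with probability $|c_l|$, and $0$ with the remaining probability. Part (4) follows from (1), (3) and $\sum_{l>k}|c_l|2^{-l}\le\delta$.
\end{proof}

The next lemma is the main step of the algorithm.

\begin{lemma}[Linear amplification]\label{lem:amp}
Let $g>0$, let $A$ be a circuit, and let $\Pi$ project onto a known set of basis states of its workspace. There is a circuit $A'$, with one more register and $\tO(1+g)$ uses of $A$, such that for every label
\[(\Pi\otimes\ket0\bra0)A'\ket0\ket0=\lambda\,(\Pi A\ket0)\ket0\]
for some real $\lambda$. For the labels with $g\norm{\Pi A\ket0}\le1/10$, we have $|\lambda-g|\le5g\delta$.
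\end{lemma}

\begin{proof}
If $g\le1$, rotate an extra qubit so that its amplitude is $g$. Otherwise choose an odd $m\in[3g,5g]$, and define a real power series $h$ by
\[u\,h(u^2)=g\sin\left(\frac{\arcsin u}{m}\right).\]
Its weight is at most $g\sinh(\pi/(2m))\le(g/m)\sinh(\pi/2)<1$.

Take $\vartheta$ and $A_m$ from Fact~\ref{fact:grover}. The number $y=\sin^2m\vartheta$ is the probability of the event $\Pi$ in the state $A_m\ket0$. By Lemma~\ref{lem:rules} it is an amplitude, and so is $h_k(y)$. Let $A'$ run $A_m$ on the original workspace and the circuit for $h_k(y)$ on the new register. Then the required identity holds with
\[\lambda=\frac{\sin m\vartheta}{\sin\vartheta}\,h_k(y).\]
Now suppose that $g\sin\vartheta\le1/10$. Then $m\sin\vartheta\le1/2$, so $m\vartheta\le\pi/4$ and $y\le1/4$. Substituting $u=\sin m\vartheta$ in the definition of $h$ gives $\frac{\sin m\vartheta}{\sin\vartheta}h(y)=g$. Hence $|\lambda-g|\le m|h_k(y)-h(y)|\le5g\delta$.
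\end{proof}

\begin{lemma}[Exponentiation]\label{lem:exp}
Let $\alpha$ be a real amplitude and $\theta\ge0$. With $\tO(1+\theta)$ uses of $\alpha$, one obtains an amplitude that is within $\bO((1+\theta)\delta)$ of $e^{i\theta\alpha}$ for every label.
\end{lemma}

\begin{proof}
Let $J=\lfloor4\theta\rfloor+1$. The series $f(u)=\frac12e^{iu/2}$ has weight $\sqrt e/2<1$. Applying it to $2\theta\alpha/J$ gives an amplitude within $\delta$ of $\frac12e^{i\theta\alpha/J}$. Fact~\ref{fact:grover}, with $m=3$ and $\Pi=\ket0\bra0$, turns any amplitude $u$ into $(3-4|u|^2)u$. This map doubles numbers of modulus $1/2$, and it is $15$-Lipschitz on the unit disc. We thus get within $15\delta$ of $e^{i\theta\alpha/J}$, and the $J$th power is within $15J\delta$ of $e^{i\theta\alpha}$.
\end{proof}

\subsection{Reward oracle conversions}

Let $\mathbf{x}=O^T\mathbf{y}$ be uniform in $G_O$. The $y_j$ are independent, have mean zero and lie in $[-1/2,1/2]$. By Fact~\ref{fact:hoeffding}, every $\mathbf{u}\in\R^d$ satisfies
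\begin{equation}\label{eq:tail}
\Pr\left[|\mathbf{x}^T\mathbf{u}|>k\norm{\mathbf{u}}_2\right]\le2e^{-2k^2}\le\delta/d.
\end{equation}
In the lattice model we assume, for the rest of this section, that $|G|\ge(1-\delta)|G_O|$. Call $\mathbf{x}$ \emph{typical} if $\norm{\mathbf{x}}_\infty\le k$ and, in the lattice model, $\mathbf{x}\in G$. By \eqref{eq:tail} this fails with probability at most $2\delta$. The following lemma is the only step of the algorithm that depends on the type of the reward oracle.

\begin{lemma}[Inner products with rewards]\label{lem:inner}
In each access model there are a known $K\in[k\sigma,100kd]$ and a real amplitude $\alpha(\mathbf{x},\tau)$, with $\tO(\xi/K)$ reward calls, such that $|\alpha(\mathbf{x},\tau)-\mathbf{x}^TR(\tau)/K|=\bO(\delta)$ for all $\tau$ and all typical $\mathbf{x}$.
\end{lemma}

\begin{proof}
Typicality can be checked without queries, so we set $\alpha=0$ for the other $\mathbf{x}$. Write $\mathbf{r}=R(\tau)$. We use Lemma~\ref{lem:rules} throughout. Note that an amplitude $e^{i\phi}$ with $|\phi|\le1/2$ yields the amplitude $\sin\phi=(e^{i\phi}-e^{-i\phi})/(2i)$. The series $\frac2\pi\arcsin$ then gives a real amplitude within $\delta$ of $\phi/\pi$, with $\tO(1)$ uses in total.

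\emph{Phase oracle.} As just noted, we obtain $r_j/(2\pi)$ up to $\delta$. Multiply by $x_j/k$ and average over a uniform $j\in[d]$. This gives $K=2\pi kd$.

\emph{Lattice oracle.} In the same way we obtain $\mathbf{x}^T\mathbf{r}/(2\pi r_G)$ up to $\delta$. Multiply by $r_G/(k\xi)$. This gives $K=2\pi k\xi$.

\emph{Distribution oracle.} Average $x_j/k$ over the outcome $j$ of the oracle, with $x_0=0$. This gives $K=kB$, with two calls and no error.

\emph{Probability oracle.} Let $A$ call the oracle on a uniform superposition over $j$, and let $\Pi$ be the event that the last qubit is $1$. Since $\norm{\Pi A\ket0}^2=\norm{\mathbf{r}}_1/d\le d^{-1/q}$, Lemma~\ref{lem:amp} applies with $g=d^{1/(2q)}/10$. After $A'$, the event $\Pi\otimes\ket0\bra0$ occurs together with the index $j$ with probability $\lambda^2r_j/d$. Average the function that is $x_j/k$ on this event and $0$ elsewhere. The result is $(\lambda/g)^2\,\mathbf{x}^T\mathbf{r}/K$ with $K=kd/g^2=100kB$. The error is $\bO(\delta)$ because $|\mathbf{x}^T\mathbf{r}|\le kB$, and the number of calls is $\tO(d^{1/(2q)})=\tO(\xi/K)$.
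\end{proof}

\subsection{Computation of the value function}

For most $\mathbf{x}$, the inner product with a given reward is at most $k\sigma$, which can be far below $K$. Amplifying before averaging over paths therefore saves calls to $D_P$.

\begin{lemma}[Phases from the value function]\label{lem:value}
For $0\le M\le M_0$ there is an amplitude $\varphi(\mathbf{x})$, with $\tO(W\xi M_0)$ reward calls and $\tO(WL\sigma M_0)$ calls to $D_P$, such that
\[\E_{\mathbf{x}}\left|\varphi(\mathbf{x})-e^{iM\mathbf{x}^TV}\right|\le(kN)^{\bO(1)}\delta.\]
\end{lemma}

\begin{proof}
We begin with the exact-depth case. Apply Lemma~\ref{lem:amp} to the circuit of Lemma~\ref{lem:inner}, with $\Pi=\ket0\bra0$ and $g=K/(20k\sigma)\in[1/20,5d]$. This gives a real amplitude $\beta=\lambda\alpha$, with $\tO(\xi/\sigma)$ reward calls. Consider its error
\[\mathrm{err}(\mathbf{x},\tau)=\left|\beta(\mathbf{x},\tau)-\frac{\mathbf{x}^TR(\tau)}{20k\sigma}\right|.\]
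Suppose that $\mathbf{x}$ is typical and $|\mathbf{x}^TR(\tau)|\le k\sigma$. Then $g|\alpha|\le1/20+\bO(d\delta)\le1/10$, so the error is $\bO(g\delta)=\bO(d\delta)$. For each $\tau$, this supposition fails with probability at most $3\delta$ by \eqref{eq:tail}, and the error never exceeds $1+\sqrt d$. Hence $\E_{\mathbf{x},\tau}\,\mathrm{err}(\mathbf{x},\tau)=\bO(d\delta)$.

A path can be sampled with $T$ calls to $D_P$. So $\E_\tau\beta(\mathbf{x},\tau)$ is a real amplitude, with $2T$ such calls and one use of $\beta$. On average over $\mathbf{x}$, it is within $\bO(d\delta)$ of $\mathbf{x}^TV/(20k\sigma)$. Lemma~\ref{lem:exp} with $\theta=20k\sigma M$ uses it $\tO(\sigma M_0)$ times and produces $\varphi$ with mean error $\bO((1+\theta)d\delta)$, as required.

In the other two cases, let $T'=\min\{T,\lceil kT^*\rceil\}=\tO(T^*)$. For each $t=0,\dots,T'$, apply the construction above to $R^{(t)}$, with depth $t$ and with $\gamma^tM$ in place of $M$. Let $\varphi$ be the product of the resulting amplitudes. The costs add up to the stated bounds. The errors also add, since all factors lie in the unit disc. Finally, if $T'<T$ then $T^*=1/(1-\gamma)$, and the omitted part of $V$ has $\ell_2$-norm at most $\sigma\gamma^{T'}/(1-\gamma)\le\sigma T^*e^{-k}$. Omitting it changes the phase by at most $M\sqrt d\,\sigma T^*\delta$.
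\end{proof}

\subsection{Value function estimation}

We store $\mathbf{x}\in G_O$ by the binary digits of $l_1,\dots,l_d$, and write $\ket{\Psi_M}=|G_O|^{-1/2}\sum_{\mathbf{x}}e^{iM\mathbf{x}^TV}\ket{\mathbf{x}}$.

\begin{lemma}[Readout]\label{lem:read}
From at most $36k^2$ states $\ket{\Psi_M}$, with adaptively chosen $M\in[0,M_0]$, one can find $\mathbf{v}$ such that $\norm{\mathbf{v}-OV}_p\le\varepsilon$, except with probability at most $2dke^{-2k}$.
\end{lemma}

\begin{proof}
Let $\mathbf{a}=OV$. We maintain $\mathbf{v}$ and $\Delta$ with $\norm{\mathbf{v}-\mathbf{a}}_\infty\le\Delta$, starting from $\mathbf{v}=\mathbf{0}$ and $\Delta=2W\sigma\ge\norm V_2$. Each round halves $\Delta$. We stop as soon as $\Delta\le\varepsilon d^{-1/p}$, which takes at most $k$ rounds.

In a round, take $M=2/\Delta\le M_0$. Since $\mathbf{x}^TV=\mathbf{y}^T\mathbf{a}$ is an affine function of the stored digits, $\ket{\Psi_M}$ is a product of one-qubit states. Up to a global phase, the leading qubit of $l_j$ is $(\ket0+e^{ia_j/\Delta}\ket1)/\sqrt2$. Remove the known phase $v_j/\Delta$ and measure the Pauli operator $Y$. The outcome is a sign with mean $\sin\phi_j$, where $\phi_j=(a_j-v_j)/\Delta\in[-1,1]$.

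Do this for all $j$ on each of $36k$ copies. By Fact~\ref{fact:hoeffding}, the average outcome $\mu_j$ is within $1/3$ of $\sin\phi_j$, except with probability $2e^{-2k}$. As $|\sin\phi_j-\phi_j|\le1/6$, it is then within $1/2$ of $\phi_j$. So the new estimate $v_j+\Delta\mu_j$ is within $\Delta/2$ of $a_j$. A union bound over coordinates and rounds finishes the proof.
\end{proof}

\subsection{Results}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $d\in\N$, $p,q\in[1,\infty]$ and $0<\varepsilon<1$, and let $O$ be orthogonal. Consider any of the three cases and any of the four access models, with $|G|\ge(1-\delta)|G_O|$ in the lattice model. There is a quantum algorithm for the estimation problem that makes
\[\tO\left(\frac{W\xi\,d^{1/p}}{\varepsilon}\right)\text{ reward calls}\qquad\text{and}\qquad\tO\left(\frac{WL\sigma\,d^{1/p}}{\varepsilon}\right)\text{ calls to }D_P.\]
\end{theorem}

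\begin{proof}
Apply the circuit of Lemma~\ref{lem:value} to the uniform superposition over $G_O$. The squared distance between the result and $\ket{\Psi_M}\ket0$ is
\[2-2\operatorname{Re}\E_{\mathbf{x}}\left[e^{-iM\mathbf{x}^TV}\varphi(\mathbf{x})\right]\le2\,\E_{\mathbf{x}}\left|\varphi(\mathbf{x})-e^{iM\mathbf{x}^TV}\right|\le(kN)^{\bO(1)}\delta.\]
Use these states in Lemma~\ref{lem:read}. Each substitution changes the failure probability by at most the distance between the two states. The total failure probability is therefore at most $(kN)^{\bO(1)}\sqrt\delta\le1/3$. The cost is at most $36k^2$ times that of Lemma~\ref{lem:value}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We prove one general lemma, and then apply it to two families of instances. In the first only the rewards are unknown, and in the second only the transitions. Put $c_0=1/5000$.

\subsection{Correlation with a hidden sign vector}

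A pair of random variables is \emph{exchangeable} if swapping them preserves their joint distribution.

\begin{lemma}[Correlation bound]\label{lem:corr}
Let $z,z^1,\dots,z^m$ be random instances from a finite family, in which each instance has a sign vector $\mathbf{b}(z)\in\{\pm1\}^m$. Assume the following.
\begin{enumerate}
\item The vector $\mathbf{b}(z)$ is uniformly distributed. For each $j$, the pair $(z,z^j)$ is exchangeable and $b_j(z^j)=-b_j(z)$.
\item The value is $V(z)=V_0+\eta H\mathbf{b}(z)$, where $V_0$, $\eta$ and $H$ are fixed, $H\in\R^{d\times m}$ has orthonormal columns, and $\eta m\ge100\,\varepsilon d^{1-1/p}$.
\item Only one of the two oracles depends on $z$. Up to fixed unitaries before and after it, this oracle is block diagonal, with blocks $U_\nu(z)$ on fixed subspaces. For all $\nu$ and $z$,
\[\sum_{j=1}^m\E\left[\norm{U_\nu(z)-U_\nu(z^j)}\;\middle|\;z\right]\le\kappa.\]
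\end{enumerate}
Then every algorithm for the estimation problem makes at least $c_0m/\kappa$ calls to this oracle.
\end{lemma}

\begin{proof}
Suppose that the algorithm makes $Q$ calls. Defer its measurements, let $\psi_z$ be its current state on instance $z$, and put
\[\Phi=\sum_{j=1}^m\E\norm{\psi_z-\psi_{z^j}}^2.\]

\emph{Each call increases $\Phi$ by at most $2\kappa$.} Initially $\Phi=0$, and unitaries that do not depend on $z$ preserve it. Let $\Pi_\nu$ project onto block $\nu$. For block-diagonal unitaries $U,U'$ and states $\psi,\psi'$,
\[\norm{U\psi-U'\psi'}^2-\norm{\psi-\psi'}^2=2\operatorname{Re}\langle\psi,(I-U^\dagger U')\psi'\rangle\le\sum_\nu\norm{U_\nu-U'_\nu}\left(\norm{\Pi_\nu\psi}^2+\norm{\Pi_\nu\psi'}^2\right).\]
Apply this to $(z,z^j)$, take expectations and sum over $j$. The terms with $\psi_z$ total at most $\kappa$ by (3), and so do those with $\psi_{z^j}$, by exchangeability. Inverting a call preserves the norms in (3), and controlling it adds an identity block. So at the end $\Phi\le2\kappa Q$.

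\emph{The output is correlated with $\mathbf{b}=\mathbf{b}(z)$.} Let $\rho_1,\dots,\rho_d$ be the $\ell_2$-norms of the rows of $OH$. Its columns are orthonormal, so $\rho_i\le1$ and $\sum_i\rho_i^2=m$. Put $\mathbf{a}=OH\mathbf{b}$. From the output $\mathbf{v}$, compute
\[\widetilde{\mathbf{a}}=(\mathbf{v}-OV_0)/\eta,\qquad\mathbf{u}=(OH)^T\big(\rho_i\sgn\widetilde a_i\big)_{i=1}^d.\]
Then $\norm{\mathbf{u}}_2^2\le m$ and $\mathbf{u}^T\mathbf{b}=\sum_i\rho_i\sgn(\widetilde a_i)a_i$. We compare this with $X=\sum_i\rho_i|a_i|$, which satisfies $X\le m$ by Cauchy--Schwarz and $\E X\ge m/\sqrt2$ by Fact~\ref{fact:khintchine}.

If the algorithm succeeds, then $\norm{\widetilde{\mathbf{a}}-\mathbf{a}}_1\le d^{1-1/p}\varepsilon/\eta\le m/100$. Since $\sgn(\widetilde a_i)a_i\ge|a_i|-2|\widetilde a_i-a_i|$, this gives $\mathbf{u}^T\mathbf{b}\ge X-m/50$. If it fails, we still have $\mathbf{u}^T\mathbf{b}\ge-X\ge X-2m$. Hence
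\begin{equation}\label{eq:corr}
\E[\mathbf{u}^T\mathbf{b}]\ge\left(\frac1{\sqrt2}-\frac1{50}-\frac23\right)m\ge\frac m{50}.
\end{equation}

\emph{Correlation forces $\Phi$ to be large.} Let $A_j$ be the Hermitian operator that multiplies each outcome subspace of the final measurement by the corresponding $u_j$. Then $\sum_j\norm{A_j\psi_z}^2\le m$. The quantity $b_j(z)\operatorname{Re}\langle\psi_{z^j},A_j\psi_z\rangle$ changes sign when $z$ and $z^j$ are swapped, so its mean is zero. Therefore, by Cauchy--Schwarz,
\[\E[\mathbf{u}^T\mathbf{b}]=\sum_j\E\left[b_j\langle\psi_z,A_j\psi_z\rangle\right]=\sum_j\E\left[b_j\operatorname{Re}\langle\psi_z-\psi_{z^j},A_j\psi_z\rangle\right]\le\sqrt{\Phi m}.\]
Together with \eqref{eq:corr}, this gives $m/2500\le\Phi\le2\kappa Q$.
\end{proof}

\subsection{Queries to the reward function}

\begin{lemma}[Lower bound for all four reward oracles]\label{lem:reward}
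If $\varepsilon\le c_0Wd^{1/p-1/q}$, then $\Omega(W\xi d^{1/p}/\varepsilon)$ reward calls are necessary.
\end{lemma}

\begin{proof}
Assume first that $d\ge2$. Let $m=\lfloor d/2\rfloor\ge d/3$ and $\Delta=1200\,\varepsilon d^{-1/p}/W\le d^{-1/q}/2$. Take $z=\mathbf{b}$ uniform in $\{\pm1\}^m$, and obtain $z^j$ by flipping $b_j$. The chain has one state, and every reward equals
\[\mathbf{r}=\frac{d^{-1/q}}2\,(1,\dots,1)^T+\frac\Delta2\sum_{j=1}^mb_j(\mathbf{e}_{2j-1}-\mathbf{e}_{2j}).\]
Its entries lie in $[\frac14d^{-1/q},\frac34d^{-1/q}]$, so it is a valid reward in every model.

The value is $V=w\mathbf{r}$, where $w=1$ in the exact-depth case. In the other cases
\[w=\sum_{t=0}^T\gamma^t\ge\sum_{0\le t\le T^*}(1-t/T^*)\ge T^*/2.\]
So condition (2) of Lemma~\ref{lem:corr} holds with $H\mathbf{e}_j=(\mathbf{e}_{2j-1}-\mathbf{e}_{2j})/\sqrt2$ and $\eta=w\Delta/\sqrt2\ge W\Delta/4$.

Flipping $b_j$ changes $r_{2j-1}$ and $r_{2j}$ by $\Delta$ each, in opposite directions, and changes nothing else. We check that condition (3) holds with $\kappa=2\Delta d/\xi$.

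\emph{Phase oracle.} There is a block for each coordinate. Only one flip affects it, and by at most $\Delta/2$.

\emph{Probability oracle.} Take the block of coordinate $\nu$ to be the plane rotation by $\arcsin\sqrt{r_\nu}$. On the range of the entries, this angle has derivative $1/(2\sqrt{r_\nu(1-r_\nu)})\le2d^{1/(2q)}$. Only one flip affects the block, and by at most $2\Delta d^{1/(2q)}$.

\emph{Distribution oracle.} Let $\theta=\Delta d^{1/q}\le1/2$. In the plane spanned by $\ket{2j-1}$ and $\ket{2j}$, the state to be prepared has the component $(\sqrt{1+\theta b_j},\sqrt{1-\theta b_j})/\sqrt{2d}$. Its component outside these planes does not depend on $\mathbf{b}$. So the oracle can be taken to be a fixed unitary followed by a rotation of the $j$th plane by $-\frac12b_j\arcsin\theta$, for each $j$. Only one flip affects such a block, and by at most $\arcsin\theta\le2\Delta d^{1/q}$.

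\emph{Lattice oracle.} There is a block for each $\mathbf{x}\in G$, and the changes caused by the $m$ flips sum to at most $\Delta\norm{\mathbf{x}}_1/(2r_G)$. This suffices because $\norm{\mathbf{x}}_1\le\min\{d^{1/q}r_G,d\}=r_Gd/\xi$.

Lemma~\ref{lem:corr} now gives the bound $c_0m/\kappa=\Omega(\xi/\Delta)$, as claimed. For $d=1$, use $m=1$, $r=(1+\Delta b_1)/2$, $H=1$ and $\eta=w\Delta/2$. The distribution oracle is then the probability oracle, and the other estimates are unchanged.
\end{proof}

\subsection{Queries to the transition matrix}

\begin{lemma}[Lower bound for the transition oracle]\label{lem:transition}
Let $\varepsilon\le c_0W\sigma d^{1/p-1}$. In the cumulative-depth and path-independent cases, assume that $\gamma\ge1/2$. Then $\Omega(WL\sigma d^{1/p}/\varepsilon)$ calls to $D_P$ are necessary, even if the reward function is known and nonnegative.
\end{lemma}

\begin{proof}
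\emph{Parameters.} In the exact-depth case, put $\ell=T$ and $w=1$. Otherwise put $\ell=\lceil\lfloor T^*\rfloor/2\rceil$ and $w=\sum_{t=\ell}^T\gamma^t$. There are at least $T^*/4$ integers $t\in[\ell,T^*]$, and each has $\gamma^t\ge1/4$ because $\gamma\ge1/2$. So in all cases $\ell\ge L/4$ and $w\ge W/16$.

Let $J$ be the largest odd integer not exceeding $c_0W\sigma d^{1/p-1}/\varepsilon$, and let $m$ be the largest power of two not exceeding $d$. Let $H$ be the $m\times m$ identity if $q\le2$, and a Hadamard matrix if $q>2$, padded with $d-m$ zero rows. The vectors $\mathbf{h}_j=\sigma H\mathbf{e}_j/3$ have $\ell_q$-norm at most $\sqrt2/3<1/2$. Hence $|\mathbf{h}_j|\pm\mathbf{h}_j$, with entrywise absolute values, are valid nonnegative rewards.

\emph{Inputs.} For an array of signs $z=(z_{jlt})$ indexed by $[m]\times[J]\times[\ell]$, put
\[c_{jl}=\prod_{t=1}^{\ell}z_{jlt},\qquad b_j=\sum_{l=1}^Jc_{jl}.\]
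Choose $z$ uniformly among the arrays for which every $b_j$ is $\pm1$. Negating $z_{jl1}$ for all $l$ negates $b_j$ alone, so $\mathbf{b}$ is uniform. For each $j$, exactly $\ell(J+1)/2$ entries $z_{jlt}$ have $c_{jl}=b_j$. Obtain $z^j$ by flipping a uniformly random one of them. This negates both $c_{jl}$ and $b_j$, so the reverse move has the same probability. Thus condition (1) of Lemma~\ref{lem:corr} holds.

\emph{The chain.} The states are $s_0$ and the tuples $(j,l,t,c)\in[m]\times[J]\times[\ell+1]\times\{\pm1\}$. A step has two parts. The first does not depend on $z$: it sends $s_0$ to $(j,l,1,+1)$ with $j$ and $l$ uniform, and it sends $(j,l,t,c)$ to $(j,l,\min\{t+1,\ell+1\},c)$. The second applies the permutation $F_z$ that maps $(j,l,t,c)$ to $(j,l,t,z_{jlt}c)$ for $t\le\ell$, and fixes all other states.

Let $R_S(j,l,t,c)=|\mathbf{h}_j|+c\,\mathbf{h}_j$ for $t\ge\ell$, and $R_S=0$ elsewhere. The reward of a path is that of its last state. The walk collects nothing before time $\ell$, and from then on its sign is $c_{jl}$. Therefore
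\[V=\frac w{mJ}\sum_{j,l}\left(|\mathbf{h}_j|+c_{jl}\mathbf{h}_j\right)=V_0+\eta H\mathbf{b},\qquad\eta=\frac{w\sigma}{3mJ}.\]
Since $\eta m\ge W\sigma/(48J)\ge100\,\varepsilon d^{1-1/p}$, condition (2) holds.

\emph{The oracle.} We can take $D_P$ to be a fixed unitary followed by $I\otimes F_z$. The latter has a block for each $(j,l,t)$ with $t\le\ell$, which depends only on $z_{jlt}$, and it is the identity elsewhere. Among the $m$ neighbors of $z$, only $z^j$ can change this block. It does so with probability at most $2/(\ell J)$, and by at most $2$ in norm. So condition (3) holds with $\kappa=4/(\ell J)$, and Lemma~\ref{lem:corr} gives the bound $\Omega(m\ell J)=\Omega(WL\sigma d^{1/p}/\varepsilon)$.
\end{proof}

\subsection{Results}\label{sec:lowerresults}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d\in\N$ and $p,q\in[1,\infty]$, and let $O$ be orthogonal. In each of the three cases and each of the four access models, every quantum algorithm for the estimation problem makes
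\begin{align*}
&\Omega\left(\frac{W\xi\,d^{1/p}}{\varepsilon}\right)\text{ reward calls},&&\text{if }\varepsilon\le c_0Wd^{1/p-1/q},\\
&\Omega\left(\frac{WL\sigma\,d^{1/p}}{\varepsilon}\right)\text{ calls to }D_P,&&\text{if }\varepsilon\le c_0W\sigma d^{1/p-1}.
\end{align*}
In the cumulative-depth and path-independent cases, the second bound assumes $\gamma\ge1/2$, which holds whenever $T^*\ge2$.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:reward} and~\ref{lem:transition}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to polylogarithmic factors. It remains to compare their hypotheses with those of \cite{CJ21}, whose bounds are stated for $T^{(*)},R_{\max},d\to\infty$ and $\varepsilon\downarrow0$.

\paragraph{The precision}
For $D_P$, Theorem 5.9 of \cite{CJ21} assumes $\varepsilon=\bO(\sigma d^{1/p-1})$. Our range agrees with this up to the constant when $W=1$, and it grows with $W$. For the reward oracles, that theorem lists only the condition $\varepsilon<1$. However, its hard instances are valid rewards only when $\varepsilon=\bO(Wd^{1/p-1/q})$, which is our range. Some restriction is unavoidable. In the exact-depth case with $q=1$, $p=\infty$ and $O$ a Hadamard matrix, the output $\mathbf{0}$ is correct for all $\varepsilon\ge d^{-1/2}$.

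\paragraph{The lattice oracle}
Table~\ref{tab:main} has $B=d^{1-1/q}$ where our theorems have $\max\{B,r_G\}$. On the full grid $G=G_O$, the two are equal if $q\ge2$ or $O=I$. For arbitrary $q$ and $O$, the algorithm of \cite{CJ21} runs on a trimmed grid. Theorem~\ref{thm:upper} covers this as well: by \eqref{eq:tail}, the set $G=\{\mathbf{x}\in G_O:\norm{\mathbf{x}}_{q'}\le kB\}$ is large enough, and it has $\xi=\tO(B)$. Without trimming, the table entry can fail. For $q=1$ and $O$ a Hadamard matrix, we have $B=1$ but $r_{G_O}\ge\sqrt d/4$, and Theorem~\ref{thm:lower} shows that this extra factor must be paid.

\section{Discussion \& Outlook}\label{sec:discussion}

In these proofs, the type of the reward oracle enters each bound at a single point. For the algorithm, $\xi$ is the normalization in Lemma~\ref{lem:inner} times the number of calls, up to logarithmic factors. For the lower bound, $d/\xi$ measures how strongly one block of the oracle reacts to all coordinates together.

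We have not optimized the logarithmic factors in Theorem~\ref{thm:upper}, and we claim no improvement in them. As in \cite{CJ21}, the complexity for larger errors is left open. For the Euclidean norm and binary oracles, \cite{CHJ22} shows that classical sampling is optimal at low precision, and it would be interesting to know whether a version of Lemma~\ref{lem:corr} reaches that regime for all $p$ and $q$.

\end{document}
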